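# Risk Bounds for Cross-Validated Product Kernel Estimators of Cell Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study kernel estimators of cell probabilities whose bandwidths are chosen by least-squares cross-validation. For a class of translation-invariant product kernels, containing the pseudo-Bayes kernel and the Aitchison–Aitken kernels for nominal data, we bound the mean summed squared error for every table, every distribution and every sample size $N\ge2$. If the largest cell probability $p_*$ is at most $1/2$, cross-validation over $r$ bandwidths achieves at least the fraction $1-C(\sqrt{Rp_*}+R^2/N)$, $R=r\ln(er)$, of the improvement that the best fixed bandwidth makes on the frequency estimator. For the named kernels $C$ is absolute. The order $\sqrt{p_*}$ cannot be lowered within the class. For a fixed table and general smooth kernels, we also obtain Grund's risk expansion for vector bandwidths under a nondegeneracy condition that allows zero cells and bandwidths on the boundary.

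*Key words and phrases:* categorical data, kernel estimators, cross-validation, mean summed squared error, oracle inequality, sparse tables.

## 1. Introduction

A contingency table is smoothed in order to obtain better estimates than the observed relative frequencies. A well-chosen fixed bandwidth achieves this, but in practice the bandwidth is computed from the same data. The question is how much of the possible improvement is then left.

Let $\delta_0$, $\delta_{\rm opt}$ and $\delta_{\rm LS}$ be the mean summed squared errors of the frequency estimator, of the kernel estimator with the best fixed bandwidth, and of the kernel estimator with the least-squares cross-validation bandwidth. Grund [8, Theorem 5.2] proved that
$$\delta_{\rm LS}=\delta_0+O(N^{-2}).\tag{1.1}$$
There the table is fixed, the distribution is fixed, positive and not uniform, and the bandwidth is one-dimensional. The extension to several bandwidths [8, Theorem 5.5] assumes that the selected bandwidth is an interior point. As noted in that paper, this can fail on an open set of distributions for the kernels of Aitchison and Aitken [1]. Moreover, the possible improvement $\delta_0-\delta_{\rm opt}$ is itself of order $N^{-2}$, so (1.1) does not tell whether cross-validation helps.

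Ouyang, Li and Racine [16] describe the asymptotic behaviour of vector bandwidths in a fixed table, including the case of uniformly distributed variables. Large sparse tables are treated by Sutherland *et al.* [18] for pseudo-Bayes estimators and by Grund and Hall [9] for binary data. Muandet *et al.* [15] give risk bounds for data-driven linear shrinkage of an empirical mean. Finite-sample oracle inequalities for density estimation are due to Celisse [4], Arlot and Lerasle [2], and Lerasle *et al.* [13]. The last of these is closest to our setting. It concerns finite collections of kernels and has a leading constant above one and a remainder of order at least $N^{-1}$. In the situation of (1.1), either term exceeds the whole possible improvement.

In this paper the cost of cross-validation is measured against that improvement. For the product kernels of Section 4, with $r$ bandwidths and largest cell probability $p_*\le1/2$, we prove
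$$\delta_0-\delta_{\rm LS}\ \ge\ \Big\{1-C\Big(\sqrt{Rp_*}+\frac{R^2}{N}\Big)\Big\}(\delta_0-\delta_{\rm opt}),\qquad R=r\ln(er).\tag{1.2}$$
No relation between $N$ and the number of cells is required. Thus (1.2) applies both to dense tables, where the improvement is of order $N^{-2}$, and to sparse tables, where it can be of order $N^{-1}$. I am not aware of an earlier bound of this kind for kernel estimators of cell probabilities.

Sections 2–4 introduce the estimators and assumptions. Section 5 contains a finite-sample form of (1.1) (Theorem 5.1), the main risk bound (Theorem 5.2), and a result for general kernels in a fixed table (Theorem 5.3). Section 6 gives (1.2) and shows that the order $\sqrt{p_*}$ is sharp. The proofs are in Section 7 and Appendixes A–C.

## 2. Kernel Estimators

We observe $N\ge2$ independent copies of a vector of $m$ categorical variables, where variable $\nu$ has $t_\nu\ge2$ levels. The set of cells is $J=\mathbb Z_{t_1}\times\dots\times\mathbb Z_{t_m}$, and $t=|J|$. The cell probability vector $p$ lies in the simplex $\mathcal S_t$, and $\hat p$ is the vector of relative frequencies. A kernel estimator has the form $A(\vartheta)\hat p$, where $A(\vartheta)$ is doubly stochastic and $A(0)=I$. We have three examples in mind.

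*Pseudo-Bayes estimators* [6]. Here $A(\vartheta)=(1-\vartheta)I+\vartheta P_0$, $0\le\vartheta\le1$, where all entries of $P_0$ are $1/t$.

*Aitchison–Aitken estimators for nominal data* [1]. Let $P_\nu$ be the matrix that averages over variable $\nu$. The kernel based on the 0–1 distance is
$$\prod_{\nu=1}^m\{I-\gamma_\nu(I-P_\nu)\},\qquad \gamma_\nu=\frac{t_\nu\vartheta_\nu}{1+(t_\nu-1)\vartheta_\nu},\quad 0\le\vartheta_\nu\le1.\tag{2.1}$$
The variables may be divided into $r$ groups with one bandwidth per group. The usual choices are $r=1$ and $r=m$.

*Diffusion estimators.* Here $A=\exp(-\sum_{v=1}^r s_vL_v)$, $0\le s_v\le\infty$, where each $-L_v$ generates a symmetric random walk on $J$ with jump rate one.

## 3. Choosing the Bandwidth

Let $e_i$ be the unit vector of cell $i$, and put $\hat p_{-i}=(N\hat p-e_i)/(N-1)$. Following Stone [17] and Grund [8], we take for $\hat\vartheta_{\rm LS}$ any minimizer, over the whole bandwidth range, of
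$$\sum_{i\in J}\hat p_i\,\|A(\vartheta)\hat p_{-i}-e_i\|^2.\tag{3.1}$$
Let $\vartheta_{\rm opt}$ be any minimizer of $E\|A(\vartheta)\hat p-p\|^2$. Write $\hat k_{\rm LS}=A(\hat\vartheta_{\rm LS})\hat p$ and $\hat k_{\rm opt}=A(\vartheta_{\rm opt})\hat p$, so that
$$\delta_{\rm LS}=E\|\hat k_{\rm LS}-p\|^2,\qquad\delta_{\rm opt}=E\|\hat k_{\rm opt}-p\|^2,\qquad\delta_0=\frac{1-\|p\|^2}{N}.$$
None of these quantities depends on how the bandwidth is parametrized.

## 4. Assumptions and Notations

Vectors carry the Euclidean norm and matrices the operator norm. We put $S(x)={\rm Diag}(x)-xx'$ and $p_*=\max_ip_i$.

A matrix is called *stationary* if it is symmetric and its $(i,j)$ entry depends only on $i-j$. Stationary matrices commute and are closed under products. We write $d(M)$ for the common diagonal entry of such a matrix, and $\preceq$ for the positive semidefinite order. Because of commutativity, $0\preceq M\preceq M'$ implies $\|Mx\|\le\|M'x\|$.

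The finite-sample results use a bandwidth $s\in[0,\infty]^r$ and two assumptions.

**A1.** $A(s)=A_1(s_1)\cdots A_r(s_r)$. Each $A_v$ is a continuous map from $[0,\infty]$ to the stationary stochastic matrices, with $A_v(0)=I$ and $0\preceq A_v(y')\preceq A_v(y)$ for $y\le y'$.

**A2.** There are $\kappa\ge1$ and stationary matrices $L_v$ with $d(L_v)=1$ such that
$$(1-\kappa y)\,yL_v\preceq I-A_v(y)\preceq yL_v\qquad(0\le y\le1/\kappa).$$

*Remark.* All three examples satisfy A1 and A2 with $\kappa=2$, whatever the table. A kernel with a bounded bandwidth range is continued as a constant.

For the pseudo-Bayes kernel take $L=t(I-P_0)/(t-1)$ and $y=\vartheta(t-1)/t$. For diffusion kernels use $z-z^2/2\le1-e^{-z}\le z$ and $\|L_v\|\le2$.

For one group of variables in (2.1), put $n=\sum(t_\nu-1)$, $y=n\vartheta$ and $L=n^{-1}\sum t_\nu(I-P_\nu)$, with sums over the group. An eigenvalue of $I-A_v$ equals $1-\prod_{\nu\in V}(1-\gamma_\nu)$ for a subset $V$ of the group. The corresponding eigenvalue of $yL$ is $z=\sum_{\nu\in V}t_\nu\vartheta\le2y$. For $y\le1/2$ we have $(1-y)z\le\sum_V\gamma_\nu\le z$, so the first eigenvalue lies between $(1-y)^2z$ and $z$.

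Under A1 and A2 define
$$\mu=\min\Big\{\Big\|\sum_vw_vL_vp\Big\|:\ w_v\ge0,\ \sum_vw_v=1\Big\},\qquad\Gamma=\min\Big\{\frac1N,\ \frac1{N^2\mu^2}\Big\},$$
$$R=r\ln(er),\qquad\varepsilon=\sqrt{Rp_*}+R^2/N.$$
Since $p'L_vL_{v'}p\ge0$, we have $r^{-1/2}\min_v\|L_vp\|\le\mu\le\min_v\|L_vp\|$. Under these assumptions, $c$ and $C$ denote positive constants that **depend only on $\kappa$** and may change from line to line.

## 5. Theorems on the Estimator

The first theorem identifies $\Gamma$ as the size of the possible improvement and gives a uniform version of (1.1).

**Theorem 5.1.** *Under A1 and A2, for every table, every $p\in\mathcal S_t$ and every $N\ge2$:*

(i) $c(1-\|p\|^2)^2\,\Gamma\le\delta_0-\delta_{\rm opt}\le C\Gamma$;

(ii) $E\|\hat k_{\rm LS}-\hat p\|^2\le C\Gamma$ *and* $E\|\hat k_{\rm LS}-\hat k_{\rm opt}\|^2\le CN\Gamma^2$;

(iii) $|\delta_{\rm LS}-\delta_0|\le C\Gamma$.

The main result says that the cost of cross-validation is small relative to $\Gamma$ whenever $\varepsilon$ is small.

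**Theorem 5.2.** *Under A1 and A2, for every table, every $p\in\mathcal S_t$ and every $N\ge2$,*
$$\delta_{\rm LS}\le\delta_{\rm opt}+C\Big(\sqrt{Rp_*}+\frac{R^2}N\Big)\min\Big\{\frac1N,\ \frac1{N^2\mu^2}\Big\}.$$

*Remarks.* 1. The constants in Theorem 5.1 do not depend on $r$. Part (iii) gives (1.1) as soon as $L_vp\ne0$ for all $v$. For (2.1) with $r=1$, this excludes only the uniform distribution. With $r=m$, it excludes only distributions under which some variable is uniform and independent of the others. Both theorems remain valid in these exceptional cases, with $\Gamma=1/N$.

2. By (ii), $\sqrt N(\hat k_{\rm LS}-\hat p)\to0$ in mean square along any sequence of tables and distributions with $\kappa$ bounded and $N\mu^2\to\infty$.

Nearest neighbour kernels and kernels for ordered categories need not satisfy A1. For a fixed table they can be treated under the following assumptions, with $\vartheta\in[0,1]^r$ and $H_v=\partial A(0)/\partial\vartheta_v$.

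**A3.** $A(\vartheta)$ is doubly stochastic and twice continuously differentiable, and $A(0)=I$.

**A4.** $A(\vartheta)p\ne p$ for $\vartheta\ne0$, and $H_vp\ne0$ for $v=1,\dots,r$.

**Theorem 5.3.** *Fix the table and $p\in\mathcal S_t$, and assume A3 and A4. All minimizers of*
$$f(\theta)=\Big\|\sum_v\theta_vH_vp\Big\|^2+2\sum_v\theta_v\operatorname{tr}\{H_vS(p)\},\qquad\theta\in[0,\infty)^r,$$
*give the same vector $b=\sum_v\theta_vH_vp$, and*
$$E\|\hat k_{\rm LS}-\hat p-b/N\|^2=O(N^{-3}).\tag{5.1}$$
*Consequently $E\hat k_{\rm LS}-p=b/N+O(N^{-3/2})$,*
$$E(\hat k_{\rm LS}-p)(\hat k_{\rm LS}-p)'=S(p)/N+O(N^{-2}),$$
*and $\sqrt N(\hat k_{\rm LS}-p)$ converges in law to $N_t(0,S(p))$.*

*Remark.* For $r=1$, the assumptions of [8] imply A3 and A4, so its Theorems 5.2 and 5.3 are special cases. Its bias remainder for $r=1$ is $O(N^{-2})$, which is smaller than ours. For $r>1$ we need neither an interior bandwidth nor linear independence of the vectors $H_vp$. Both are assumed in [8, Theorem 5.5].

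## 6. Theorems on the Bandwidth

We judge a bandwidth rule by the share of the possible improvement that it achieves. This is analogous to the relative savings criterion of Efron and Morris [5].

**Theorem 6.1.** *Under A1 and A2, if $p_*\le1/2$, then $\delta_{\rm opt}<\delta_0$ and*
$$\frac{\delta_0-\delta_{\rm LS}}{\delta_0-\delta_{\rm opt}}\ge1-C\varepsilon.$$
*In particular, there is $c>0$ such that $\delta_{\rm LS}<\delta_0$ whenever $p_*\le c/R$ and $N\ge R^2/c$.*

For the one-bandwidth kernels of Section 2, cross-validation therefore beats the frequency estimator once $1/p_*$ and $N$ exceed an absolute constant. The lower bound on its share tends to one when $p_*\to0$ and $N\to\infty$, at any relative speed. Some restriction on $p$ is necessary, since $\delta_0=0$ when $p_*=1$.

**Theorem 6.2.** *There are $2\times q$ tables, kernels satisfying A1 and A2 with $r=1$ and $\kappa=2$, distributions with $p_*\le1/q$, and sample sizes $N\ge2q$, such that for all large $q$*
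$$\delta_{\rm LS}-\delta_{\rm opt}\ \ge\ c\sqrt{p_*}/N\ \ge\ c\sqrt{p_*}\,(\delta_0-\delta_{\rm opt}).$$

*Remark.* In these examples $\varepsilon\le2\sqrt{p_*}$, so Theorems 5.2 and 6.1 have the right order for the class as a whole. We do not claim that they are sharp for each kernel, or in their dependence on $r$.

## 7. Proofs

Put $\xi=\hat p-p$, $B=I-A$ and $\tau_x(M)=\operatorname{tr}\{MS(x)\}$. We have
$$A\hat p_{-i}-e_i=-B\hat p-(NI-B)(e_i-\hat p)/(N-1).$$
Hence the criterion (3.1) and the risk, each minus its value at bandwidth zero, are
$$\hat\Phi(B)=\|B\hat p\|^2-\frac{2N\tau_{\hat p}(B)-\tau_{\hat p}(B'B)}{(N-1)^2},\qquad\Phi(B)=\|Bp\|^2-\frac{2\tau_p(B)-\tau_p(B'B)}N.\tag{7.1}$$
Their minimizers are denoted by $\hat B$ and $B_{\rm opt}$.

Until the end of the proof of Theorem 6.1 we assume A1 and A2. Write
$$B_v=I-A_v,\quad\beta=d(B(s)),\quad|s|=\sum_vs_v,\quad G(s)=\sum_vs_vL_v,\quad\sigma=\frac1{4\kappa},\quad\rho=N\Gamma.$$
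By A2, $L_v=\lim_{y\to0}B_v(y)/y$. So $L_v\succeq0$, and its absolute row sums equal 2. Thus $\mu\le2$ and $1/(4N)\le\rho\le1$.

For stationary $M\succeq0$ and $x\in\mathcal S_t$,
$$0\le\tau_x(M)=d(M)-x'Mx\le d(M).\tag{7.2}$$

The following three lemmas are proved in the appendixes.

**Lemma 7.1.** *Let $B=B(s)$.*

(a) *$0\preceq B\preceq I$, the absolute row sums of $B$ equal $2\beta$, and $\tau_p(B)\ge(1-\|p\|^2)\beta$.*

(b) *If $s\le\tilde s$ coordinatewise, then $0\preceq B(\tilde s)-B(s)\preceq\sum_v\{B_v(\tilde s_v)-B_v(s_v)\}$.*

(c) *If $|s|\le\sigma$, then $\frac12G(s)\preceq(1-2\kappa|s|)G(s)\preceq B\preceq G(s)$.*

(d) *$\|Bp\|\ge\sigma\beta\mu/2$. If $\beta<\sigma/2$, then $|s|\le2\beta$.*

Put $F_x(M)=\|Mx\|^2-2\tau_x(M)/N$. Let $G_*=G(s^*)$ minimize $F_p$ on the convex set $\{G(s):|s|\le\sigma\}$, and let $g=G_*p$. From $F_p(G_*)\le0$ we get $|s^*|^2\mu^2\le\|g\|^2\le2|s^*|/N$. Hence
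$$|s^*|\le2\rho,\qquad N\|g\|^2\le4\rho.\tag{7.3}$$

The next lemma is the key step. It shows that $\hat Bp$ stays close to the nonrandom vector $g$, even though the criterion need not be convex and its minimizer need not be unique.

**Lemma 7.2.** *There is $K\ge1$, depending only on $\kappa$, with the following property. Let $u\ge1$. Let $B=B_{\rm opt}$, or let $B=\hat B$ and $\sqrt N\|\xi\|\le u$. Then*
$$\beta\le K\rho u^2,\qquad N\|Bp\|^2\le K\rho u^4,\qquad\sqrt N\|Bp-g\|\le K\rho u^5.$$

Let $X_1,\dots,X_N$ be the observed cells, and $Y_k=e_{X_k}-p$. Since $S(\hat p)=N^{-1}\sum_kY_kY_k'-\xi\xi'$,
$$W(M):=\xi'M\xi-\frac{\tau_{\hat p}(M)}{N-1}=\frac1{N(N-1)}\sum_{k\ne l}Y_k'MY_l.\tag{7.4}$$

**Lemma 7.3.** *Let $\varepsilon<1$ and $a\ge\rho$. Let $\mathcal T(a)$ be the set of $s$ for which $\beta$, $N\|B(s)p\|^2$ and $\sqrt N\|B(s)p-g\|$ are all at most $a$. Then*
$$Z(a)=\sup_{s\in\mathcal T(a)}\big|W(B(s))+\xi'(B(s)p-g)\big|$$
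*satisfies $\|Z(a)\|_{L^2}\le C\varepsilon a/N$.*

Finally, let $T=\sqrt N\|\xi\|$. Then $ET\le1$, and changing one observation changes $T$ by at most $\sqrt{2/N}$. The bounded differences inequality [14] gives
$$P(T\ge1+y)\le e^{-y^2}\qquad(y\ge0).\tag{7.5}$$

### Proof of Theorem 5.1

(i) By (7.1), (7.2) and Lemma 7.2, $-\Phi(B_{\rm opt})\le2d(B_{\rm opt})/N\le C\Gamma$.

For the lower bound, let $w$ attain $\mu$, and take $s=yw$ with $y=\sigma(1-\|p\|^2)\rho$. We use $B^2\preceq B$, Lemma 7.1(a) and (c), and the inequalities $\rho\mu^2\le1/N$ and $\sigma\le1/4$. They give
$$\Phi(B(s))\le y^2\mu^2-\frac{(1-\|p\|^2)y}{2N}\le-\frac{\sigma}4(1-\|p\|^2)^2\,\Gamma.$$

(ii) Let $u=\max(1,T)$. Its moments are bounded by (7.5). Since $\hat\Phi(\hat B)\le0$, we have $\|\hat B\hat p\|^2\le8d(\hat B)/N\le C\Gamma u^2$, which proves the first claim. Also, by Lemma 7.2,
$$\|\hat k_{\rm LS}-\hat k_{\rm opt}\|\le\|\hat Bp-g\|+\|B_{\rm opt}p-g\|+2\{d(\hat B)+d(B_{\rm opt})\}\|\xi\|\le C\rho u^5/\sqrt N.$$
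The second claim follows because $\rho^2/N=N\Gamma^2$.

(iii) By (ii), the Cauchy–Schwarz inequality and $\delta_{\rm opt}\le1/N$, we have $|\delta_{\rm LS}-\delta_{\rm opt}|\le C(N\Gamma^2+\Gamma)\le C\Gamma$. Now apply (i). ∎

### Proof of Theorem 5.2

For $\varepsilon\ge1$ the claim follows from Theorem 5.1. Let $\varepsilon<1$. We separate the loss from the criterion in the usual way (compare [13, 19]). By (7.1) and (7.4),
$$\|(I-B)\hat p-p\|^2=\|\xi\|^2+\hat\Phi(B)+\eta(B)-2\{W(B)+\xi'Bp\},$$
where
$$0\le\eta(B)=\frac{2\tau_{\hat p}(B)-\tau_{\hat p}(B^2)}{(N-1)^2}\le\frac{8\beta}{N^2}.$$
We have $\hat\Phi(\hat B)\le\hat\Phi(B_{\rm opt})$. The variables $W(B_{\rm opt})$, $\xi'B_{\rm opt}p$ and $\xi'g$ have mean zero. Therefore
$$\delta_{\rm LS}-\delta_{\rm opt}\le E\eta(\hat B)+2E\big|W(\hat B)+\xi'(\hat Bp-g)\big|.$$
The first term is at most $C\rho/N^2\le C\varepsilon\Gamma$.

On the event $k-1\le T<k$, Lemma 7.2 places the selected bandwidth in $\mathcal T(K\rho k^5)$. By Lemma 7.3 and (7.5), the second term is at most
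$$2\sum_{k\ge1}\|Z(K\rho k^5)\|_{L^2}\,P(T\ge k-1)^{1/2}\le C\varepsilon\rho/N=C\varepsilon\Gamma.\qquad∎$$

### Proof of Theorem 6.1

Since $\|p\|^2\le p_*\le1/2$, Theorem 5.1(i) gives $\delta_0-\delta_{\rm opt}\ge c\Gamma>0$. Divide the bound of Theorem 5.2 by this quantity. ∎

### Proof of Theorem 5.3

In this proof the constants depend on $A$ and $p$, and $|\theta|=\sum_v\theta_v$.

*Step 1: localization.* The matrix $H_v=(h_{ij})$ has nonnegative off-diagonal entries and zero row and column sums. Hence
$$-p'H_vp=\tfrac12\sum_{i\ne j}h_{ij}(p_i-p_j)^2.$$
If this vanished, every entry $(H_vp)_i=\sum_jh_{ij}(p_j-p_i)$ would vanish, contrary to A4. Let $M$ be the matrix with columns $H_vp$. Then $\|M\theta\|\ge-p'M\theta\ge c|\theta|$ for $\theta\ge0$.

Together with A3, A4 and compactness, this gives $\|B(\vartheta)p\|\ge c|\vartheta|$ on $[0,1]^r$. Also $\|B(\vartheta)\|\le C|\vartheta|$. So if $\|\xi\|$ is below a small constant, $\hat\Phi(\hat B)\le0$ implies $|\hat\vartheta_{\rm LS}|^2\le C|\hat\vartheta_{\rm LS}|/N$. On this event $\hat\theta=N\hat\vartheta_{\rm LS}$ is bounded. The complementary event has exponentially small probability by (7.5).

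*Step 2: quadratic growth.* The function $f$ is convex and coercive on the orthant. Let $\theta^*$ be a minimizer, $b=M\theta^*$ and $\gamma=\nabla f(\theta^*)$. Then $\gamma\ge0$, $\gamma'\theta^*=0$, and
$$f(\theta)-f(\theta^*)=\|M\theta-b\|^2+\gamma'\theta.$$
So the minimizers form the compact polyhedron $\Theta=\{\theta\ge0:M\theta=b,\ \gamma'\theta=0\}$.

Hoffman's theorem [11] bounds the distance to a nonempty polyhedron by a constant times the violation of its defining constraints. On bounded subsets of the orthant it follows that
$${\rm dist}(\theta,\Theta)^2\le C\{f(\theta)-f(\theta^*)\}.$$

*Step 3: perturbation.* We use a standard stability argument [3]. Put $\zeta=\|\xi\|+1/N$. On bounded sets, $NB(\theta/N)=-\sum_v\theta_vH_v+O(1/N)$ holds together with first derivatives. By (7.1), the function $N^2\hat\Phi(B(\theta/N))-f(\theta)$ therefore has Lipschitz constant at most $C\zeta$ there.

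Let $\theta^\circ$ be the point of $\Theta$ nearest to $\hat\theta$. For large $N$, $\theta^\circ/N$ is an admissible bandwidth, so
$$\|\hat\theta-\theta^\circ\|^2\le C\{f(\hat\theta)-f(\theta^\circ)\}\le C\zeta\|\hat\theta-\theta^\circ\|.$$
Thus $\|M\hat\theta-b\|\le C\zeta$, and $\|\hat k_{\rm LS}-\hat p-b/N\|\le C\zeta/N$. Since $E\zeta^2=O(1/N)$, we obtain (5.1). The remaining claims follow from $E\xi=0$, $E\xi\xi'=S(p)/N$, the Cauchy–Schwarz inequality and the central limit theorem. ∎

### Proof of Theorem 6.2

We arrange for the risk to have two separated, nearly equal minima.

*The model.* Let $t=2q$, and let $P_1$ average over the binary variable. Put $\Pi_1=I-P_1$ and $\Pi_2=P_1-P_0$. These are orthogonal projections of ranks $q$ and $q-1$. Let
$$A=P_0+a_1\Pi_1+a_2\Pi_2,$$
where $(a_1,a_2)$ equals $(1-2s,1)$ for $s\le\frac12$, equals $(0,2-2s)$ for $\frac12\le s\le1$, and equals $(0,0)$ afterwards. This kernel moves linearly from $I$ to $P_1$ and then to $P_0$. It satisfies A1 and A2 with $L=2\Pi_1$ and $\kappa=2$.

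Put $\alpha=(\sqrt5-1)/2$ and $\lambda^2=1/(2\alpha)$, so that $1-\alpha=\alpha^2$ and $\lambda<1$. Let $z$ have entries $\pm t^{-1/2}$ according to the binary variable. Take $p_i=1/t+\lambda z_i/\sqrt N$ with $N\ge t$. Then $p\in\mathcal S_t$ and $p_*\le2/t$. Define
$$U_0=\sqrt{tN}\,z'\xi,\qquad U_k=\sqrt t\,\{N\|\Pi_k\xi\|^2-\tau_p(\Pi_k)\}\quad(k=1,2).$$
For fixed $q$ and $N\to\infty$, the vector $\sqrt{tN}\xi$ converges to $N_t(0,I-P_0)$, with all moments. As $q\to\infty$, the resulting limit law of $U=(U_0,U_1,U_2)$ tends to $N_3(0,I)$, by the central limit theorem for chi-squared variables. We can therefore choose $N=N_q\ge t$ so that $U$ converges in law to $N_3(0,I)$ and $E\|U\|^2$ stays bounded.

*The selected bandwidth.* By (7.1) and (7.2), uniformly in $a=(a_1,a_2)$,
$$N\hat\Phi=Q(a)+t^{-1/2}\{(1-a_1)^2(2\lambda U_0+U_1)+(1-a_2)^2U_2\}+O_P(t^{-1}),$$
where
$$Q(a)=(\lambda^2+\tfrac12)(1-a_1)^2-(1-a_1)+\tfrac12(1-a_2)^2-(1-a_2).$$
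On the first segment $Q$ has the unique minimizer $(\alpha,1)$, and on the second the unique minimizer $(0,0)$. Both minima equal $-(1-\alpha)/2$.

Hence the minimum of $N\hat\Phi$ on the second segment, minus its minimum on the first, is $t^{-1/2}\{D+o_P(1)\}$, where
$$D=\alpha(2-\alpha)(2\lambda U_0+U_1)+U_2.$$
The selected point is therefore $\hat a=(\alpha,1)1\{D>0\}+o_P(1)$.

*The loss.* For every $a$, the quantity $N\|A\hat p-p\|^2$ equals its expectation plus $t^{-1/2}\Lambda(a)$, where
$$\Lambda(a)=-2\lambda a_1(1-a_1)U_0+a_1^2U_1+a_2^2U_2.$$
That expectation is at least $N\delta_{\rm opt}$. By uniform integrability, with $U\sim N_3(0,I)$ in the limit,
$$N\sqrt t\,(\delta_{\rm LS}-\delta_{\rm opt})\ \ge\ E\Lambda(\hat a)\ \longrightarrow\ E[\Lambda(\alpha,1)1\{D>0\}]=\frac{{\rm cov}(\Lambda(\alpha,1),D)}{\sqrt{2\pi\,{\rm var}D}}.$$
The covariance is
$$1+\alpha(2-\alpha)\{\alpha^2-4\lambda^2\alpha(1-\alpha)\}=1-\alpha^3(2-\alpha)>0.$$
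The theorem follows from $p_*\le2/t$ and $\delta_0\le1/N$. ∎

## A. Appendix

*Proof of Lemma 7.1.* (a) The matrix $A(s)$ is stochastic, has diagonal $1-\beta$, and has eigenvalues in $[0,1]$. The off-diagonal entries of $B$ are nonpositive, so $p'Bp\le\beta\|p\|^2$.

For the rest we work in a common eigenbasis. There an eigenvalue of $B$ is $1-\prod_v(1-b_v)$, where $b_v\in[0,1]$ is the eigenvalue of $B_v(s_v)$.

(b) This expression is nondecreasing and 1-Lipschitz in each $b_v$.

(c) Let $z\le2|s|$ be the corresponding eigenvalue of $G(s)$, and put $y=\sum_vb_v$. By A2, $(1-\kappa|s|)z\le y\le z$. Also $y(1-y/2)\le1-\prod_v(1-b_v)\le y$. It remains to note that $(1-\kappa|s|)(1-|s|)\ge1-2\kappa|s|\ge\frac12$.

(d) If $|s|\le\sigma$, then (c) gives $|s|/2\le\beta\le|s|$ and $\|Bp\|\ge|s|\mu/2$. If $|s|>\sigma$, choose $\tilde s\le s$ with $|\tilde s|=\sigma$. Then $B\succeq G(\tilde s)/2$, so $\beta\ge\sigma/2$ and $\|Bp\|\ge\sigma\mu/2$. ∎

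*Proof of Lemma 7.2.* Let $(x,\Psi)$ be $(p,\Phi)$ or $(\hat p,\hat\Phi)$, so that $B=B(s)$ minimizes $\Psi$ and $\|x-p\|\le u/\sqrt N$.

From $\Psi(B)\le0$ we get $\|Bx\|^2\le8\beta/N$. Hence
$$\|Bp\|\le\|Bx\|+2\beta u/\sqrt N\le5u\sqrt{\beta/N}.$$
Lemma 7.1(d) and $\beta\le1$ now give $\beta\le C\rho u^2$. This proves the first two claims.

By these bounds and (7.3), we can choose $a=C\rho u^4$ so that it bounds all of
$$\beta,\quad|s^*|,\quad1/N,\quad N\|Bx\|^2,\quad N\|Bp\|^2,\quad N\|g\|^2,\quad N\|G_*x\|^2.$$
If $a\ge\sigma/2$, then $\sqrt N\|Bp-g\|\le2\sqrt a\le Ca$, and we are done.

Let $a<\sigma/2$, so that $|s|\le2a<\sigma$, and put $G=G(s)$. By (7.1), (7.2) and $d(B^2)\le2\beta^2$,
$$|\Psi(B)-F_x(B)|\le C\beta(\beta+1/N)/N\le Ca^2/N.$$
By Lemma 7.1(c),
$$0\le\|Gx\|^2-\|Bx\|^2\le4\kappa|s|\,\|Gx\|^2\le Ca^2/N,\qquad0\le\tau_x(G-B)\le Ca^2.$$
Thus $|\Psi(B)-F_x(G)|\le Ca^2/N$. In the same way, $|\Psi(B(s^*))-F_x(G_*)|\le Ca^2/N$. Since $\Psi(B)\le\Psi(B(s^*))$,
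$$F_x(G)-F_x(G_*)\le Ca^2/N.\tag{A.1}$$

Put $D=G-G_*$ and $G_+=G+G_*+2I/N$. Both have norm at most $Ca$. Because the matrices commute,
$$F_x(G)-F_x(G_*)=x'DG_+x-2d(D)/N.$$
With $z=x-p$, the right-hand side differs from its value at $x=p$ by $2(Dp)'G_+z+z'DG_+z$.

Now $F_p$ is quadratic, and $G_*$ minimizes it on a convex set containing $G$. Together with (A.1), this gives
$$\|Dp\|^2\le F_p(G)-F_p(G_*)\le C\Big(\frac{a^2u^2}N+\frac{au}{\sqrt N}\|Dp\|\Big).$$
Hence $\|Gp-g\|=\|Dp\|\le Cau/\sqrt N$. Finally, $\|(G-B)p\|\le4\kappa|s|\,\|Bp\|\le Ca/\sqrt N$. ∎

## B. Appendix

We use two published inequalities, in the form given in [13, Propositions 2.1 and 2.2]. Each holds, for $y>0$, with probability at least $1-6e^{-y}$ and with an absolute constant $C$.

The first is Bernstein's inequality: for a fixed vector $z$,
$$|\xi'z|\le C\big\{\|z\|\sqrt{p_*y/N}+\|z\|_\infty\,y/N\big\}.$$
The second is due to Giné, Latała and Zinn [7]. If $f$ is symmetric and $Ef(i,X_1)=0$ for all $i$, then
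$$\Big|\sum_{k\ne l}f(X_k,X_l)\Big|\le C\big\{Nf_1y^{1/2}+Nf_2y+N^{1/2}f_3y^{3/2}+f_4y^2\big\}.$$
Here $f_1^2=Ef(X_1,X_2)^2$, $f_2$ is the norm of the integral operator with kernel $f$ on $L^2(p)$, $f_3^2=\max_iEf(i,X_1)^2$, and $f_4=\max|f|$.

Let $M$ be stationary, with absolute row sums at most $6a$ and $d(M^2)\le h^2$. Take $f(i,j)=(e_i-p)'M(e_j-p)$. Every column of $M$ has norm at most $h$, so $\|M(e_j-p)\|\le2h$. Since $\|S(p)\|\le p_*$,
$$f_1\le f_3\le2h\sqrt{p_*},\qquad f_2=\|S(p)^{1/2}MS(p)^{1/2}\|\le6ap_*,\qquad f_4\le4h.$$
Also $\|Mp\|_\infty\le6ap_*$.

Now let $\varepsilon<1$ and $j\ge0$. Let $\mathcal M$ be a set of at most $e^{2R(j+1)}$ stationary matrices with absolute row sums at most $6a$. Take $y=2R(j+1)+y'$, apply the union bound, and integrate over $y'>0$. Using $Rp_*\le\varepsilon^2$ and $R^2/N\le\varepsilon$, we obtain
$$N\Big\|\max_{\mathcal M}|W(M)|\Big\|_{L^2}\le C(j+1)^2\Big\{\varepsilon\max_{\mathcal M}d(M^2)^{1/2}+\varepsilon^2a\Big\},\tag{B.1}$$
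$$N\Big\|\max_{\mathcal M}|\xi'Mp|\Big\|_{L^2}\le C(j+1)\Big\{\varepsilon\max_{\mathcal M}\sqrt N\|Mp\|+\varepsilon^2a\Big\}.\tag{B.2}$$

## C. Appendix

*Proof of Lemma 7.3.* We use chaining along the monotone factors $B_v$. The use of such an ordering to control a continuum of smoothers goes back to Kneip [12]. All suprema are over $\mathcal T(a)$. Put $n=\lceil2\log_2(1/\varepsilon)\rceil$, so that $2^{-n}\le\varepsilon^2$ and $(n+1)^3\varepsilon\le C$.

*Step 1: grids.* The function
$$\varphi_v(y)=d(B_v(y))+N\|B_v(y)p\|^2$$
is continuous and nondecreasing, with $\varphi_v(0)=0$. On $\mathcal T(a)$ we have $\varphi_v(s_v)\le2a$. For $y\le y'$, the matrix $M=B_v(y')-B_v(y)$ satisfies
$$d(M)+N\|Mp\|^2\le\varphi_v(y')-\varphi_v(y).$$
Put $h_j=4^{-j}a/r^2$. Suppose that $s\le\tilde s$ and $\varphi_v(\tilde s_v)-\varphi_v(s_v)\le h_j$ for all $v$. By Lemma 7.1(b), $M=B(\tilde s)-B(s)$ then satisfies
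$$M\succeq0,\qquad d(M)\le4^{-j}a,\qquad\sqrt N\|Mp\|\le2^{-j}\sqrt a.\tag{C.1}$$

For $s\in\mathcal T(a)$ and $j\ge0$, let $s_v^j$ be the smallest $y$ with $\varphi_v(y)=h_j\lfloor\varphi_v(s_v)/h_j\rfloor$. Put $s^{-1}=0$. Then $s^{j-1}\le s^j\le s$, and $s^j$ determines $s^{j-1}$. The vector $s^j$ takes at most $(3r^24^j)^r\le e^{2R(j+1)}$ values.

The increment $M_j=B(s^j)-B(s^{j-1})$ satisfies (C.1) with $j-1$ in place of $j$. For $j=0$ this follows from $M_0\preceq B(s)$. Its absolute row sums are at most $4a$, so
$$d(M_j^2)\le\|M_j\|\,d(M_j)\le C4^{-j}a^2.$$

*Step 2: the quadratic term.* By (B.1),
$$N\big\|\sup|W(B(s^n))|\big\|_{L^2}\le C\sum_{j=0}^n(j+1)^2(2^{-j}\varepsilon a+\varepsilon^2a)\le C\varepsilon a.$$
Let $\bar s_v$ be the largest $y$ with $\varphi_v(y)\le\varphi_v(s_v^n)+h_n$. Then $\bar s\ge s$. The matrix $M^+=B(\bar s)-B(s^n)$ is determined by $s^n$, satisfies (C.1) with $j=n$, and has absolute row sums at most $6a$.

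Since $0\preceq B(s)-B(s^n)\preceq M^+$, formulas (7.2) and (7.4) give
$$|W(B(s)-B(s^n))|\le|W(M^+)|+4^{-n}a/(N-1).$$
One more application of (B.1) yields $N\|\sup|W(B(s))|\|_{L^2}\le C\varepsilon a$.

*Step 3: increments of the linear term.* Let $-1\le i\le n$. Apply (B.2) to $M_{i+1},\dots,M_n$. For the remainder use $|\xi'(B(s)-B(s^n))p|\le\|\xi\|\,2^{-n}\sqrt{a/N}$. This gives
$$N\big\|\sup|\xi'(B(s)-B(s^i))p|\big\|_{L^2}\le C\big\{\varepsilon(i+2)2^{-i}\sqrt a+\varepsilon a+\varepsilon^2\sqrt a\big\}.\tag{C.2}$$
If $a\ge\sigma/2$, take $i=-1$. The right-hand side is then at most $C\varepsilon a$. By (7.3), $N\|\xi'g\|_{L^2}\le2\sqrt{p_*\rho}\le C\varepsilon a$. This proves the lemma in that case.

*Step 4: the linear term for $a<\sigma/2$.* Now $|s|\le2a<\sigma$ on $\mathcal T(a)$. If $a<\varepsilon^2$, put $s^\circ=s$. Otherwise put $s^\circ=s^i$ with $i=\lceil\log_2(1/a)\rceil\le n$. With $M^\circ=G(s^\circ)-B(s^\circ)$,
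$$B(s)p-g=\{B(s)-B(s^\circ)\}p-M^\circ p+\{G(s^\circ)p-g\}.\tag{C.3}$$
By (C.1) and Lemma 7.1(c), the first two vectors on the right have norm at most $Ca^{3/2}/\sqrt N$. The absolute row sums of $M^\circ$ are at most $6a$.

The third vector therefore has norm at most $Ca/\sqrt N$. It lies in the fixed space spanned by $L_1p,\dots,L_rp$. The projection of $\xi$ on that space has mean square at most $rp_*/N\le\varepsilon^2/N$. So the third vector contributes at most $C\varepsilon a/N$ to $\|Z(a)\|_{L^2}$.

If $a<\varepsilon^2$, the first vector in (C.3) is zero. By the Cauchy–Schwarz inequality, the second contributes at most $Ca^{3/2}/N\le C\varepsilon a/N$.

If $a\ge\varepsilon^2$, apply (C.2) to the first vector and (B.2), with $j=i$, to the second. Together they contribute at most
$$\frac CN\big\{(i+2)\varepsilon a^{3/2}+\varepsilon a+\varepsilon^2\sqrt a+(n+1)\varepsilon^2a\big\}\le\frac{C\varepsilon a}N,$$
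because $(i+2)\sqrt a$ is bounded and $\varepsilon\le\sqrt a$. With Step 2, this completes the proof. ∎

## References

[1] Aitchison, J., and Aitken, C. G. G. (1976). Multivariate binary discrimination by the kernel method. *Biometrika* **63** 413–420.

[2] Arlot, S., and Lerasle, M. (2016). Choice of V for V-fold cross-validation in least-squares density estimation. *J. Mach. Learn. Res.* **17**(208) 1–50.

[3] Bonnans, J. F., and Shapiro, A. (2000). *Perturbation Analysis of Optimization Problems.* Springer, New York.

[4] Celisse, A. (2014). Optimal cross-validation in density estimation with the $L^2$-loss. *Ann. Statist.* **42** 1879–1910.

[5] Efron, B., and Morris, C. (1973). Stein's estimation rule and its competitors: An empirical Bayes approach. *J. Amer. Statist. Assoc.* **68** 117–130.

[6] Fienberg, S. E., and Holland, P. W. (1973). Simultaneous estimation of multinomial cell probabilities. *J. Amer. Statist. Assoc.* **68** 683–691.

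[7] Giné, E., Latała, R., and Zinn, J. (2000). Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II*, 13–38. Birkhäuser, Boston.

[8] Grund, B. (1993). Kernel estimators for cell probabilities. *J. Multivariate Anal.* **46** 283–308.

[9] Grund, B., and Hall, P. (1993). On the performance of kernel estimators for high-dimensional, sparse binary data. *J. Multivariate Anal.* **44** 321–344.

[10] Hall, P. (1981). On nonparametric multivariate binary discrimination. *Biometrika* **68** 287–294. (Source of the fixed-table asymptotics of $\vartheta_{\rm opt}$ used in [8].)

[11] Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* **49** 263–265.

[12] Kneip, A. (1994). Ordered linear smoothers. *Ann. Statist.* **22** 835–866.

[13] Lerasle, M., Magalhães, N., and Reynaud-Bouret, P. (2016). Optimal kernel selection for density estimation. In *High Dimensional Probability VII.* Birkhäuser. arXiv:1511.02112.

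[14] McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*, 148–188. Cambridge Univ. Press.

[15] Muandet, K., Sriperumbudur, B., Fukumizu, K., Gretton, A., and Schölkopf, B. (2016). Kernel mean shrinkage estimators. *J. Mach. Learn. Res.* **17**(48) 1–41.

[16] Ouyang, D., Li, Q., and Racine, J. (2006). Cross-validation and the estimation of probability distributions with categorical data. *J. Nonparametr. Stat.* **18** 69–100.

[17] Stone, M. (1974). Cross-validation and multinomial prediction. *Biometrika* **61** 509–515.

[18] Sutherland, M., Holland, P., and Fienberg, S. E. (1974). Combining Bayes and frequency approaches to estimate a multinomial parameter. In *Studies in Bayesian Econometrics and Statistics.* North-Holland, Amsterdam.

[19] Tibshirani, R. J., and Rosset, S. (2019). Excess optimism: How biased is the apparent error of an estimator tuned by SURE? *J. Amer. Statist. Assoc.* **114** 697–712.
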